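# The Cost of Finite Memory in Nonparametric Prediction of Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a bounded, real-valued, absolutely regular time series whose optimal predictor may depend on the entire past. The loss from using only $d$ past values is governed by the martingale convergence theorem, and the lack of a rate in that theorem has obstructed the analysis of adaptive model selection when the memory is infinite. We show that mixing by itself gives no rate, since every speed of decay occurs for some 1-dependent process. We then assume that the optimal predictor is uniformly continuous in the supremum norm, which does not require the influence of distant values to fade. Under mild regularity conditions we determine the worst-case loss, up to constant factors, as an explicit function of the modulus of continuity and the mixing coefficients. We also determine the minimax excess loss of prediction from $N$ observations, and attain it with a predictor that knows neither the modulus nor the coefficients. For Hölder predictors and summable mixing coefficients the two rates are $(\log d)/d$ and $(\log\log N)^2/\log N$. The results hold for all $L_p$ losses with $p\ge2$.

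**Keywords:** time series prediction, infinite memory, martingale convergence, mixing processes, minimax rates

## 1. Introduction

How much is lost by predicting a stationary process from its last $d$ values, rather than from its whole past, is one of the oldest questions of prediction theory. For linear prediction the answer can be read from the spectral density (Grenander & Rosenblatt, 1954; Ibragimov, 1964). For nonlinear prediction, the martingale convergence theorem shows that the loss vanishes as $d\to\infty$. This fact underlies the universally consistent schemes for ergodic processes (Algoet, 1992; Morvai, Yakowitz, & Györfi, 1996), but it comes with no rate.

Modha and Masry (1998) and Meir (2000) obtained finite sample bounds for mixing processes by letting the data select both the memory size and the model complexity. In their analysis mixing controls the estimation error and smoothness controls the approximation error. A third term, the misspecification error caused by finite memory, is left unbounded. Meir (2000) identified the missing ingredient as a rate in the martingale convergence theorem for mixing processes. He also asked for rates of prediction when the memory is infinite, for minimax optimality, and for procedures that do not need the mixing coefficients.

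Later work on infinite memory has generally added an assumption about the remote past. One may require its influence to decay at a prescribed speed (Doukhan & Wintenberger, 2008; Hong & Linton, 2016), or bound the mutual information between past and future (Sharan et al., 2018). Remark 4 gives a detailed comparison.

In this work we answer Meir's questions using only mixing and smoothness. Neither suffices alone, but together they determine both the misspecification error and the minimax rate. Our results cover general moduli of continuity and general mixing rates. When the optimal predictor is Hölder continuous in the supremum norm, with any exponent, the exact orders are as follows.

| Mixing coefficients $\beta_m$ | Worst-case cost of memory $d$ | Minimax excess loss from $N$ observations |
|---|---|---|
| summable, including exponential mixing and 1-dependence | $(\log d)/d$ | $(\log\log N)^2/\log N$ |
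| $m^{-1}$ | $(\log d)^2/d$ | $(\log\log N)^3/\log N$ |
| $m^{-r}$, $0<r<1$ | $d^{-r}$ | $(\log N)^{-r}$ |

The upper bounds rest on the following idea. A predictor which starts observing at time 1 lacks the whole past. By mixing, all but the last $m$ missing values are nearly independent of what it will see, and so cannot help its competitor. By continuity, those $m$ values matter only through their first $J$ digits. The missing past therefore acts like an unknown parameter of $mJ$ bits, and its total cost is of order $mJ$. For the lower bounds we construct processes which spend these bits slowly, through many weak dependencies, and which nevertheless mix rapidly.

For Machine Learning, the results concern the context length of a sequence model. They show that a short context can be justified without supposing that old inputs are unimportant. They also show that the length required depends on the numerical precision with which the inputs matter.

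The paper proceeds as follows. Section 2 formulates the problem, and Section 3 recalls two facts from sequential prediction. Section 4 shows that mixing alone neither bounds the misspecification error nor allows the memory size to be identified. Section 5 determines the misspecification error, and Section 6 the minimax rate. Section 7 lists some open questions. The lower bounds of Sections 5 and 6 are proved in the appendix.

## 2. The problem of prediction with infinite memory

Let $\bar X=\{X_t\}_{t\in\mathbb Z}$ be a stationary process with $|X_t|\le1$, and write $X_i^j=(X_i,\dots,X_j)$. Fix $p\ge2$ and let $\ell(x,a)=|x-a|^p$. For $0\le d\le\infty$ set
$$L_d^*=\inf_f\mathbb E\,\ell\big(X_0,f(X_{-d}^{-1})\big).$$
Let $f^*$ be the optimal predictor for $d=\infty$, and put $f_t^*=f^*(X_{-\infty}^{t-1})$. The *memory size* of the process is the least $d$ with $L_d^*=L_\infty^*$, and the *misspecification error* is $L_d^*-L_\infty^*$. For $p=2$,
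$$L_d^*-L_\infty^*=\mathbb E\big(\mathbb E[X_0\mid X_{-d}^{-1}]-\mathbb E[X_0\mid X_{-\infty}^{-1}]\big)^2,$$
which is the error in the martingale convergence theorem. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

*Definition 1.* The coefficient of absolute regularity $\beta_m$ is the total variation distance (the supremum over events) between the law of $(X_{-\infty}^0,X_m^\infty)$ and the product of its two marginals. The process is $m$-dependent if $\beta_{m+1}=0$.

*Assumption 2.1.* We have $\beta_m\le b_m$ for all $m$, where $1=b_1\ge b_2\ge\cdots$ and $b_m\to0$.

*Assumption 2.2.* For all pasts $x,y$ in a set of probability one,
$$|f^*(x)-f^*(y)|\le\omega\Big(\sup_{i\le-1}|x_i-y_i|\Big),$$
where $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)\ge1$.

The normalization implies that $\omega(\epsilon)\ge\epsilon$ for $\epsilon\le1$. Assumption 2.2 treats all lags alike. It allows $f^*(x)=x_{-K}/2$ for every $K$, so by itself it gives no control of the memory.

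Let $\mathcal P(\omega,b)$ be the class of processes obeying both assumptions. We wish to determine
$$\mathcal M_d=\sup_{\mathcal P(\omega,b)}(L_d^*-L_\infty^*),\qquad \mathcal R_N=\inf_{\hat f}\sup_{\mathcal P(\omega,b)}\Big\{\mathbb E\,\ell\big(X_{N+1},\hat f(X_1^N)\big)-L_\infty^*\Big\}.$$
In $\mathcal R_N$ the predictor is evaluated on the actual next value of the observed series.

*Definition 2.* For $j\ge1$, let $J_j$ be the least integer $J\ge1$ with $\omega(2^{-J})\le2^{-j}$. For $k\in\{1,2\}$ and $D>0$ put
$$m_j=\Big\lceil\frac{D}{4^jJ_j^k}\Big\rceil,\qquad \Phi_k(D)=\sum_{j\ge1}4^{-j}b_{m_j}. \tag{1}$$
Let $j^*$ be the least $j\ge1$ with $m_j=1$.

Thus $J_j$ digits of each past value determine $j$ digits of the optimal prediction. The sequence $J_j$ is nondecreasing, and $J_j\ge j$.

**Lemma 2.1.** *The function $\Phi_k$ is nonincreasing, tends to zero, and satisfies $\Phi_k(D/4)\le4\Phi_k(D)$. For $D\ge1$,*
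$$4^{j^*-1}\le D,\qquad 4^{j^*-1-j}\le m_j\le 2D4^{-j}J_j^{-k}\quad(1\le j<j^*). \tag{2}$$
*Moreover, with $q_j=b_{m_j}+2e^{-m_j}$,*
$$4^{-j^*}+\sum_{1\le j<j^*}4^{-j}q_j\le C\Phi_k(D),\qquad \Phi_k(D)\le C4^{-j^*}\sum_{m\ge1}b_m. \tag{3}$$

**Proof:** Monotonicity is clear, and the limit follows by dominated convergence. Since $J_{j+1}\ge J_j$, the $j$th term of $\Phi_k(D/4)$ is at most four times the $(j+1)$st term of $\Phi_k(D)$. The numbers $D4^{-j}J_j^{-k}$ exceed 1 for $j<j^*$ and decrease by a factor of at least 4 at each step, which gives (2). Finally,
$$\Phi_k(D)=\sum_{j<j^*}4^{-j}b_{m_j}+\tfrac43\,4^{-j^*}.$$
Hence (3) follows from (2), since $\sum_{i\ge0}4^ie^{-4^i}<\infty$ and $\sum_{i\ge0}4^ib_{4^i}\le\frac43\sum_mb_m$. □

Two mild conditions will be needed in places. We call $b$ *regular* if it is summable, or if $b_m\ge\lambda^{m-1}$ for all $m$ and some $\lambda>0$. This covers algebraic mixing, exponential mixing and $m$-dependence. We call $\omega$ *regular* if $\sup_jJ_{j+1}/J_j<\infty$. This covers all Hölder moduli and all negative powers of $\log(1/\epsilon)$.

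## 3. Basic results on sequential prediction

Set $\eta=2^{-p-1}$. For $x,a\in[-1,1]$ we have $\partial_a^2\ell\ge\eta(\partial_a\ell)^2$, so $a\mapsto e^{-\eta\ell(x,a)}$ is concave. We need two standard consequences. For the first see van Erven et al. (2015), and for the second see Cesa-Bianchi and Lugosi (2006, Chapter 3).

**Lemma 3.1.** *Let $Y$ take values in $[-1,1]$, and let $h$ minimize $\mathbb E\ell(Y,\cdot)$. Then $\mathbb E\exp\{\eta[\ell(Y,h)-\ell(Y,a)]\}\le1$ for every $a\in[-1,1]$.*

**Proof:** By concavity the exponential is at most $1-\eta\,\partial_a\ell(Y,h)(a-h)$, and $\mathbb E\,\partial_a\ell(Y,h)=0$. □

An *expert* is a sequence of functions $e_t(x_1^{t-1})$ with values in $[-1,1]$. Suppose countably many experts are given, with weights $w_e>0$ of sum at most one. The *aggregated predictor* $\hat h_t$ is the average of the $e_t$ with weights proportional to $w_e\exp\{-\eta\sum_{s<t}\ell(x_s,e_s)\}$.

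**Lemma 3.2.** *For every sequence $x_1^n$ in $[-1,1]$ and every expert $e$,*
$$\sum_{t=1}^n\ell(x_t,\hat h_t)\le\sum_{t=1}^n\ell(x_t,e_t)+\eta^{-1}\log(1/w_e).$$

**Proof:** Let $Z_t=\sum_ew_e\exp\{-\eta\sum_{s\le t}\ell(x_s,e_s)\}$. Concavity gives $Z_t\le Z_{t-1}e^{-\eta\ell(x_t,\hat h_t)}$. Iterate, and bound $Z_n$ from below by a single term. □

## 4. Negative results for mixing processes

Most of our examples have the following form. The *inputs* $I_t=(\xi_{t,1},\xi_{t,2},\dots)\in\{0,1\}^{\mathbb N}$ are i.i.d. in $t$. The *bias* $\Theta_t\in[-\frac12,\frac12]$ is a fixed function of $I_{t-1},I_{t-2},\dots$. Given all inputs, the *responses* $R_t\in\{-1,1\}$ are independent with means $\Theta_t$. We observe
$$X_t=\tfrac12R_t+U_t,\qquad U_t=\tfrac12\sum_{l\ge1}3^{-l}\xi_{t,l}\in[0,\tfrac14]. \tag{4}$$
The value $X_t$ determines $(R_t,I_t)$. Two values whose inputs differ within the first $l$ digits are at distance at least $3^{-l}/4$.

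Let $G_\theta(a)=\mathbb E\,\ell(R/2+U_0,a)$, where $R$ is an independent sign with mean $\theta$, and let $F(\theta)$ minimize $G_\theta$. Then $f_t^*=F(\Theta_t)$.

**Lemma 4.1.** *For $\theta,\theta'\in[-\frac12,\frac12]$ and all $a$,*
$$c|\theta-\theta'|\le|F(\theta)-F(\theta')|\le C|\theta-\theta'|,\qquad G_\theta(a)-G_\theta(F(\theta))\ge c\,(a-F(\theta))^2.$$

**Proof:** Each of the intervals $[-\frac12,-\frac14]$ and $[\frac12,\frac34]$ carries probability at least $\frac14$, and one of them is at distance at least $\frac38$ from $a$. Hence $G_\theta''\ge c$ everywhere, which gives the last claim. Also $G_\theta''\le C$ on $[-1,1]$.

Let $\psi$ be the derivative of $|x|^p$. Then
$$\partial_\theta G_\theta'(a)=\tfrac12\mathbb E\big[\psi(a-U_0-\tfrac12)-\psi(a-U_0+\tfrac12)\big],$$
which lies in $[-C,-c]$ for $|a|\le1$. Implicit differentiation of $G_\theta'(F(\theta))=0$ gives $c\le F'\le C$. □

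Our first result shows that no bound on the misspecification error follows from the decay of the coefficients $\beta_m$.

**Theorem 4.1.** *Let $1=\delta_0\ge\delta_1\ge\cdots$ tend to zero. There exist a 1-dependent process and a number $c_0\ge c$ such that $L_d^*-L_\infty^*=c_0\delta_d$ for every $d$.*

**Proof:** Let $I_t$ encode an integer $K_t\ge1$ with $\mathbb P\{K_t>d\}=\delta_d$, together with independent fair signs $\zeta_{t,1},\zeta_{t,2},\dots$. Put
$$\Theta_t=\tfrac12\prod_{i=1}^{K_{t-1}}\zeta_{t-i,i}.$$
The sign $\zeta_{s,i}$ can be used only at time $s+i$.

Condition on all inputs except the signs $\zeta_{0,i}$. For $t\ge1$, either the product involves only positive times, or it contains $\zeta_{0,t}$, in which case $R_t$ is an independent fair sign. Hence $X_1^\infty$ is independent of $X_{-\infty}^{-1}$.

If $K_{-1}\le d$, then $X_{-d}^{-1}$ determines $\Theta_0$. Otherwise $\Theta_0$ contains the unseen factor $\zeta_{-d-1,d+1}$, and the best prediction is $F(0)$. The conditional excess loss is then the average of $G_\theta(F(0))-G_\theta(F(\theta))$ over $\theta=\pm\frac12$. Call this number $c_0$ and apply Lemma 4.1. □

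For countable alphabets the order of a Markov chain can be estimated consistently (Morvai & Weiss, 2005). For real-valued processes the memory size cannot be, even when it is known to be at most two.

**Theorem 4.2.** *Suppose that the estimators $\hat d_N(X_1^N)$ satisfy $\mathbb P\{\hat d_N=2\}\to1$ for every 2-dependent process of memory size 2. Then there is a 2-dependent first-order Markov chain for which $\limsup_N\mathbb P\{\hat d_N=2\}=1$.*

The proof hides dependence in fine digits, as in Shah and Peters (2020), and then uses a diagonal argument.

**Proof:** A *layer* is a process $(a_t,y_t,z_t)\in\{\pm1\}^2\times[0,1]$. Its three components are conditionally independent given its past, and $a_t$ is fair. A layer is in one of three states.

- *Off:* $y_t$ and $z_t$ are uniform.
- *Open:* $z_t$ is uniform, and $y_t$ has mean $\theta^2a_{t-2}$.
- *Closed:* $z_t$ has density $1+\theta a_{t-1}\phi(z)$, and $y_t$ has mean $\theta\phi(z_{t-1})$. Here $[0,1]$ is cut into $M$ equal intervals, and $\phi=\pm1$ takes opposite values on the two halves of each.

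All layers are 2-dependent, and closed layers are first-order Markov. Over $N$ observations a closed layer is within total variation distance $N\theta$ of an off layer.

Choose the signs of $\phi$ at random. When $z_0,\dots,z_N$ lie in distinct intervals, the closed density
$$\prod_{t=0}^N(1+\theta a_{t-1}\phi(z_t))\prod_{t=1}^N(1+\theta y_t\phi(z_{t-1}))$$
has mean $\prod_{t=1}^N(1+\theta^2a_{t-2}y_t)$. The averaged closed law is therefore within $(N+1)^2/M$ of the open law.

Let $X_t=\sum_l3^{-l}\xi_{t,l}$, where the digits list the bits of countably many independent layers. Suppose exactly one layer is open. The conditional law of $X_t$ then depends only on $X_{t-1}$ and on the sign $a_{t-2}$ of that layer, which is independent of $X_{t-1}$. This law is strictly stochastically increasing in $a_{t-2}$, so the optimal prediction is strictly increasing in it. The memory size is thus 2.

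Start with all layers off and $N_0=1$. At stage $i$, open layer $i$ with $\theta_i=2^{-i}/N_{i-1}$. Choose $N_i>N_{i-1}$ with $\mathbb P\{\hat d_{N_i}=2\}>1-2^{-i}$. Then close the layer, choosing $M$ and $\phi$ so that this inequality is preserved. In the limiting process all layers are closed. Its law on $N_i$ observations differs from the law after stage $i$ by at most $\sum_{l>i}N_i\theta_l\le2^{-i}$. □

## 5. Error bounds for finite memory predictors

Both examples above exploit arbitrarily fine digits of the past. We now show that limiting this sensitivity is enough to obtain a rate.

For an integer $J\ge1$, let $Y_t$ be $X_t$ rounded down to a multiple of $4^{-J}$. It takes values in a set $\mathcal Y_J$ of at most $2^{4J}$ points. Let $h_t^J=h^J(Y_1^{t-1})$ be the optimal predictor of $Y_t$ from $Y_1^{t-1}$. The next lemma compares this predictor with $f^*$ along the sample path.

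**Lemma 5.1.** *Under Assumption 2.2, for all positive integers $n,m,J$,*
$$\mathbb P\Big\{\sum_{t=1}^n\big[\ell(X_t,h_t^J)-\ell(X_t,f_t^*)\big]>C\big(n\,\omega(2^{-J})^2+mJ\big)\Big\}\le\beta_m+2e^{-m}.$$

**Proof:** Let $g$ be any measurable function of the rounded past with values in $[-1,1]$, and put $g_t=g(Y_{-\infty}^{t-1})$. For $y\in\mathcal Y_J^m$, let $g_t^y$ be obtained from $g_t$ by substituting $y$ for $Y_{1-m}^0$. The variable
$$Z^y=\exp\Big\{\eta\sum_{t=1}^n\big[\ell(Y_t,h_t^J)-\ell(Y_t,g_t^y)\big]\Big\}$$
is a function of $Y_{-\infty}^{-m}$ and $Y_1^n$.

Under the product of the laws of these two blocks, $h_t^J$ remains optimal given $(Y_{-\infty}^{-m},Y_1^{t-1})$. Applying Lemma 3.1 conditionally at each step shows that $Z^y$ has mean at most one under the product law. Under that law, therefore, $\max_yZ^y>2^{4Jm}e^m$ with probability at most $e^{-m}$. Passing to the true law adds at most $\beta_m$. Taking $y=Y_{1-m}^0$, we obtain
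$$\mathbb P\Big\{\sum_{t=1}^n\big[\ell(Y_t,h_t^J)-\ell(Y_t,g_t)\big]>4mJ/\eta\Big\}\le\beta_m+e^{-m}. \tag{5}$$

Write $\varepsilon=\omega(2^{-J})$. Replacing the targets $Y_t$ by $X_t$ changes the sum in (5) by at most $Cn4^{-J}\le Cn\varepsilon^2$.

Now choose $g_t=\mathbb E[f_t^*\mid Y_{-\infty}^{t-1}]$. Pasts with the same rounding are within $4^{-J}$ of each other in the supremum norm, so $|g_t-f_t^*|\le\varepsilon$ almost surely. Let $e_t=\ell(X_t,g_t)-\ell(X_t,f_t^*)$, so that $|e_t|\le C\varepsilon$. The conditional risk has zero derivative at $f_t^*$ and bounded second derivative, whence $\mathbb E[e_t\mid X_{-\infty}^{t-1}]\le C\varepsilon^2$. Hoeffding's lemma, applied conditionally, gives $\mathbb E\exp(\sum_te_t)\le\exp(Cn\varepsilon^2)$. Hence $\sum_te_t\le Cn\varepsilon^2+m$ with probability at least $1-e^{-m}$. Adding the three contributions proves the claim. □

*Remark 1.* Inequality (5) uses no smoothness. Take $n=d$ and integrate over $m$, noting that the sum is at most $2^pd$. For every stationary process in $[-1,1]$ and every predictor $g$ based on the rounded past, we get
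$$L_d^*\le\mathbb E\,\ell(X_0,g_0)+C4^{-J}+\frac{CJ}{d}\Big(1+\sum_{m\le d}\beta_m\Big).$$
For a rapidly mixing process, slow martingale convergence can thus arise only from sensitivity to fine digits.

A single precision does not always give the right order. We use a fine precision when the past is quickly forgotten, and coarser ones on the rarer occasions when it is not.

**Theorem 5.1.** *Every process in $\mathcal P(\omega,b)$ satisfies, for all $d\ge1$,*
$$L_d^*-L_\infty^*\le\frac1d\sum_{i=0}^{d-1}(L_i^*-L_\infty^*)\le C\,\Phi_1(d). \tag{6}$$
*If $b$ is regular, then $\mathcal M_d\ge c_1\Phi_1(d)$ for all $d\ge1$, where $c_1>0$ depends only on $p$ and $b$.*

**Proof:** The lower bound is proved in the appendix. For the upper bound take $k=1$ and $D=d$ in (1). Let expert 0 always predict 0, and let expert $j$ be $h^{J_j}$ for $1\le j<j^*$. Give expert $j$ the weight $w_j=2^{j-j^*}$. By (2), $\log(1/w_j)\le d4^{-j}$, and $m_jJ_j\le2d4^{-j}$ for $j\ge1$.

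Call expert $j$ *good* if its total loss on $X_1^d$ exceeds that of $f^*$ by at most $Cd4^{-j}$. For a suitable $C$, expert 0 is always good, and by Lemma 5.1 expert $j\ge1$ fails to be good with probability at most $q_j$.

Let $\hat\jmath$ be the largest good index. If $\hat\jmath=j-1<j^*-1$, then expert $j$ is not good. Lemma 3.2 and (3) now give
$$\mathbb E\sum_{t=1}^d\big[\ell(X_t,\hat h_t)-\ell(X_t,f_t^*)\big]\le Cd\,\mathbb E\,4^{-\hat\jmath}\le Cd\Big(4^{1-j^*}+\sum_{1\le j<j^*}4^{1-j}q_j\Big)\le Cd\,\Phi_1(d).$$
Since $\hat h_t$ is a function of $X_1^{t-1}$, its expected loss is at least $L_{t-1}^*$. This proves the second inequality in (6). The first holds because $L_i^*$ is nonincreasing. □

**Corollary 5.1.** *Let $\omega(\epsilon)=A\epsilon^\gamma$ with $A\ge1$ and $0<\gamma\le1$. As $d\to\infty$,*
$$\mathcal M_d\asymp\begin{cases}(\log d)/d,&\sum_mb_m<\infty,\\ (\log d)^2/d,&b_m\asymp m^{-1},\\ d^{-r},&b_m\asymp m^{-r},\ 0<r<1.\end{cases}$$

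**Proof:** We evaluate $\Phi_k$ for both values of $k$. Here $J_j\asymp j$, so $j^*\asymp\log D$ and $4^{-j^*}\asymp(\log D)^k/D$. By (3), this is the order of $\Phi_k(D)$ when $b$ is summable. If $b_m\asymp m^{-r}$, the terms of (1) with $j<j^*$ have order $D^{-r}4^{-(1-r)j}j^{kr}$. Their sum has order $(\log D)^{k+1}/D$ for $r=1$, and $D^{-r}$ for $r<1$. □

*Remark 2.* In the first case (6) gives $\sum_{i<d}(L_i^*-L_\infty^*)=O(\log d)$. Every fixed process therefore has $\liminf_d d(L_d^*-L_\infty^*)<\infty$. The extra logarithm in $\mathcal M_d$ is necessary, but no single process can exhibit it at all memory sizes.

## 6. Adaptive prediction and minimax rates

The predictors $h^J$ depend on the unknown law. With $N$ observations one can learn a table indexed by about $\log N$ bits of context, so a predictor of precision $J$ can afford a memory of about $(\log N)/J$. The cost $mJ$ in Lemma 5.1 is then spread over that many steps. This is the origin of the exponent $k=2$ in (1). The following procedure lets the balance between precision and memory vary along the sequence.

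For $N<256$ predict 0. Otherwise let $D$ be the largest power of two not exceeding $\frac18\log_2N$, and put $N'=D\lfloor N/D\rfloor$. An expert consists of two parts.

1. *Tables.* For each $J\in\{1,2,4,\dots,D\}$, a map from the words over $\mathcal Y_J$ of length less than $D/J$ to the grid $\{i/N:|i|\le N\}$. Each table has at most $2^{4D}\le\sqrt N$ entries.
2. *A schedule.* A partition of $\{1,\dots,N'\}$ into dyadic intervals of length at most $D$, called pieces.

On a piece of length $D/J$, the expert applies table $J$ to the rounded values seen since the piece began. We weight the systems of tables uniformly, and give a schedule with $v$ pieces the weight $4^{-v}$. The schedule weights sum to at most one, because a binary tree with $v$ leaves has a prefix code of length $2v-1$. This prior is that of partition tree weighting (Veness et al., 2013), up to constants. Thus
$$\log(1/w_e)\le C\sqrt N\log^2N+v\log4. \tag{7}$$

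Let $\hat h_t$ be the aggregated predictor. As in Han, Jiang and Wu (2024), we average it over the starting time:
$$\hat f_N(X_1^N)=\frac1{N'}\sum_{t=1}^{N'}\hat h_t(X_{N-t+2}^N). \tag{8}$$
This predictor depends only on $N$ and $p$.

**Theorem 6.1.** *Let $\omega$ be regular. Every process in $\mathcal P(\omega,b)$ satisfies, for all $N\ge2$,*
$$\mathbb E\,\ell\big(X_{N+1},\hat f_N(X_1^N)\big)-L_\infty^*\le C_2\,\Phi_2(\log N),$$
*where $C_2$ depends only on $p$ and $\omega$. If $b$ is regular, then $\mathcal R_N\ge c_2\Phi_2(\log N)$, where $c_2>0$ depends only on $p$ and $b$.*

**Proof:** The lower bound is proved in the appendix. For the upper bound we may assume $N\ge256$, and we allow constants to depend on $\omega$. By convexity and stationarity, the excess loss of (8) is at most
$$\frac1{N'}\,\mathbb E\sum_{t=1}^{N'}\big[\ell(X_t,\hat h_t)-\ell(X_t,f_t^*)\big]. \tag{9}$$
Lemma 3.2 holds for every path, so we may compare with an expert chosen after seeing the entire process. As tables we take the predictors $h^J$. Rounding them to the grid changes the total loss by at most $C$. It remains to choose the schedule.

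Take $k=2$ in (1). Put $J_0'=1$, and for $1\le j<j^*$ let $J_j'$ be the least power of two with $J_j'\ge J_j$. Since $J_j^2<D$, we have $J_j'\le D$. The dyadic intervals of length $l_j=D/J_j'$ will be called blocks of level $j$. By (2),
$$1\le m_jJ_j'\le8\cdot4^{-j}l_j\qquad(1\le j<j^*). \tag{10}$$

Call a block of level $j$ *good* if the loss of table $J_j'$ on it exceeds that of $f^*$ by at most $C4^{-j}l_j$. For a suitable $C$, blocks of level 0 are always good. By Lemma 5.1, (10) and stationarity, a block of level $j\ge1$ is bad with probability at most $q_j$.

Start with the blocks of level 0. Replace a block of level $j<j^*-1$ by its sub-blocks of level $j+1$ whenever all of them are good, and continue as long as possible. The resulting schedule consists of good blocks. By (10), a piece of level $j$ costs at most $C4^{-j}$ per time step, including its share of (7).

A given time lies in a piece of level $j<j^*-1$ only if one of $l_j/l_{j+1}$ specified blocks of level $j+1$ is bad. Since $\omega$ is regular, $l_j/l_{j+1}\le C$, so this has probability at most $Cq_{j+1}$. Hence (9) is at most
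$$C\Big(4^{-j^*}+\sum_{1\le j<j^*}4^{-j}q_j\Big)+C\frac{\log^2N}{\sqrt N}.$$
By Lemma 2.1, the first term is at most $C\Phi_2(D)$. So is the second, because $\Phi_2(D)\ge1/(4D)$. Finally, $\Phi_2(D)\le C\Phi_2(\log N)$. □

The computation in the proof of Corollary 5.1 now yields the minimax rates.

**Corollary 6.1.** *Let $\omega(\epsilon)=A\epsilon^\gamma$ with $A\ge1$ and $0<\gamma\le1$. As $N\to\infty$,*
$$\mathcal R_N\asymp\begin{cases}(\log\log N)^2/\log N,&\sum_mb_m<\infty,\\ (\log\log N)^3/\log N,&b_m\asymp m^{-1},\\ (\log N)^{-r},&b_m\asymp m^{-r},\ 0<r<1.\end{cases}$$
*The single predictor (8) attains all these rates.*

*Remark 3.* The Hölder exponent affects only the constants, in contrast to the finite memory case. Weaker moduli do change the rates. Suppose $\omega(\epsilon)\asymp(\log(1/\epsilon))^{-a}$ near zero and $b$ is summable. Then $J_j\asymp2^{j/a}$, and the two theorems give $\mathcal M_d\asymp d^{-2a/(2a+1)}$ and $\mathcal R_N\asymp(\log N)^{-a/(a+1)}$.

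*Remark 4.* The closest earlier result is that of Sharan et al. (2018). They show that a window of length $d$ loses at most $I/d$ in average logarithmic loss, where $I$ is the mutual information between past and future. Han, Jiang and Wu (2024) combine such memory bounds with universal compression to find the minimax rates for hidden Markov and renewal processes. A recent preprint (arXiv:2612.21956) carries the approach of Sharan et al. to dynamical systems with continuous states.

For real-valued processes our assumptions do not bound $I$. For instance, a 1-dependent process may encode a shared continuous variable in $|X_0|$ and $|X_1|$, while independent random signs make $f^*=0$. Corollary 5.1 shows, moreover, that no uniform bound of order $1/d$ is true.

The analyses of Hong and Linton (2016) and Aggarwal (2026) use a sequence of weights on the lags. Such weights control the truncation error by hypothesis, whereas Assumption 2.2 is invariant under permutations of the lags.

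## 7. Concluding remarks

We have determined how fast finite memory prediction approaches the optimum for real-valued absolutely regular processes. Mixing alone gives no rate. Together with a modulus of continuity it gives the rate $\Phi_1(d)$, which supplies the missing term in the error decomposition of Meir (2000). The minimax rate of prediction with infinite memory is $\Phi_2(\log N)$, and attaining it does not require the mixing coefficients.

Several questions remain. First, our bounds match only up to constants and under the stated regularity conditions, and we have not treated unbounded processes or $p<2$. Second, the extremal processes have singular marginals, and their predictors are sensitive to many lags at once. Smaller classes, such as predictors whose coordinatewise Lipschitz constants have a bounded sum, may admit faster rates. Finally, we have made no attempt to implement (8) efficiently.

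## Appendix

We prove the lower bounds of Theorems 5.1 and 6.1 together, using processes of the form (4).

- For Theorem 5.1, put $k=1$, $T=d$ and $D=d+1$.
- For Theorem 6.1, put $k=2$, $T=N$ and $D=\lceil\log_2(8N)\rceil$.

In both cases $X_{T+1}$ is to be predicted from $X_1^T$. For $k=1$ the predictor knows the law, while for $k=2$ we draw the law at random. By Lemma 2.1, it suffices to force an excess loss of order $\Phi_k(D)$.

Let $n_0\ge10$ be an integer and let $0<\kappa\le\frac12$. Both are fixed below. For $1\le j\le j^*$ set
$$\theta_j=\kappa2^{-j},\qquad n_j=n_0+\lfloor J_j/8\rfloor,\qquad D_j=\begin{cases}D,&k=1,\\ \lceil n_0D/n_j\rceil,&k=2.\end{cases}$$
The $D_j$ are nonincreasing, and $j^*\le D$. Since $4^{-j}D\le m_jJ_j^k$ and $J_j\le8n_j$,
$$D_j\le D,\qquad n_jD_j\ge n_0D,\qquad \theta_j^2D_j\le65\kappa^2n_0\,m_jn_j. \tag{11}$$

**Lemma A.1.** *Suppose that $\Theta_t=\sum_j\Theta_{j,t}$, where $|\Theta_{j,t}|\le\theta_j$ and $\Theta_{j,t}$ depends only on the first $4n_j$ digits of each earlier input. If $\kappa$ is small enough in terms of $p$ and $n_0$, then Assumption 2.2 holds.*

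**Proof:** Consider two pasts at supremum distance $\epsilon$, and let $j$ be the first index at which their terms differ. Then
$$\epsilon\ge\tfrac14\,3^{-4n_j}\ge\tfrac14\,3^{-4n_0}2^{-J_j}.$$
By the minimality of $J_j$ and the concavity of $\omega$,
$$2^{-j}\le\omega(2^{1-J_j})\le8\cdot3^{4n_0}\omega(\epsilon).$$
The two biases differ by at most $4\kappa2^{-j}$, and $F$ is Lipschitz by Lemma 4.1. □

We take $\kappa$ as in Lemma A.1, and also so small that $390\kappa^2n_0\le\frac12\log2$.

When $|\Theta_{T+1}|=\theta$, a prediction defines a *guess* of the sign of $\Theta_{T+1}$, according to which of $F(\theta)$ and $F(-\theta)$ is closer. By Lemma 4.1, a wrong guess has conditional excess loss at least $c\theta^2$. The conditional excess loss is always nonnegative.

**Proof of the lower bounds for summable $b$:** Take $n_0=10$, and write $n,\theta,\Delta$ for $n_{j^*},\theta_{j^*},D_{j^*}$. By (3), it suffices to construct 1-dependent processes with excess loss at least $c\theta^2$.

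The input $I_t$ encodes the following independent variables, which fit into $4n$ digits:

- three uniform vectors $u_t,v_t,w_t\in\{\pm1\}^n$;
- a uniform index $\iota_t\in\{1,\dots,n\}$;
- a marker, present with probability $1/(2\Delta)$.

Let $\phi$ map finite words over $\{\pm1\}^n$ to $\{\pm1\}^n$. With products taken coordinatewise, define
$$(S_{t+1},V_{t+1})=\begin{cases}(S_tu_t,\ V_tv_t),&\text{no marker at }t,\\ \big(V_tv_t\,\phi(w_{t'+1},\dots,w_t),\ u_t\big),&\text{marker at }t,\end{cases}$$
where $t'$ is the time of the preceding marker. Thus $(S_t,V_t)$ is a function of the inputs from the second last marker onward. Let $\Theta_t$ be $\theta$ times coordinate $\iota_{t-1}$ of $S_t$. Lemma A.1 applies.

*The process is 1-dependent for every $\phi$.* Condition on all inputs except $(u_0,v_0)$. Then $(S_1,V_1)$ is uniform. Let $W$ be the word which ends at the first marker at a positive time. The pair $(S_1,V_1\phi(W))$ is also uniform, and together with the inputs at positive times it determines all $S_t$ with $t\ge1$. The conditional law of $R_1^\infty$ therefore involves no input at a negative time.

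*A uniform register.* We claim that there is an event of probability at least $\frac18$, independent of the indices $\iota_t$, on which the following holds. For some $\tau\in(T-\Delta,T]$ there is no marker in $(\tau,T]$, and $S_{\tau+1}$ is uniform given $R_1^\tau$ and the revealed inputs.

For $k=1$, fix any $\phi$, reveal all inputs except $(u_0,v_0)$, and take $\tau=0$. There is no marker in $[1,d]$ with probability at least $\frac12$.

For $k=2$, draw the values of $\phi$ independently and uniformly, and reveal all inputs. With probability at least $(1-e^{-1/2})/2$, the last marker $\tau\le N$ lies in $(N-\Delta,N]$ and its word has length at least $\Delta$. At most $N$ earlier words influence $R_1^\tau$. Each equals the word at $\tau$ with probability at most $2^{-n\Delta}\le1/(8N)$, as one sees by exposing the $w_t$ in increasing order of time. If none does, then $S_{\tau+1}$ contains a fresh value of $\phi$. This proves the claim.

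*The excess loss.* On this event the sign of $\Theta_{T+1}$ is a known multiple of coordinate $\iota_T$ of $S_{\tau+1}$. That coordinate has influenced only the responses at times $t\in(\tau,T]$ with $\iota_{t-1}=\iota_T$. Their number $q$ has mean at most $\Delta/n$. Each contributes at most $4\theta^2$ to the Kullback–Leibler divergence between the two hypotheses. By Pinsker's inequality and (11), the mean total variation distance between the hypotheses is at most
$$\theta\,\mathbb E\sqrt{2q}\le\kappa\sqrt{130n_0}\le\tfrac12.$$
Every guess is thus wrong with conditional probability at least $\frac14$, and the excess loss is at least $c\theta^2$. □

When $b$ is not summable, every scale in (1) may contribute. Suppose that $b_m\ge\lambda^{m-1}$. Put
$$\pi_j=\tfrac18(b_{m_j}-b_{m_{j-1}})\qquad(1\le j\le j^*),$$
with the convention $b_{m_0}=0$. Then $\pi_j\ge0$ and $\sum_j\pi_j=\frac18$.

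The input $I_t$ now encodes the following independent variables:

- a fair sign $\zeta_t$;
- a sequence of fair *key bits*;
- a marker $M_t\in\{0,\dots,j^*\}$, with $\mathbb P\{M_t=j\}=\pi_j/D_j$ for $j\ge1$.

Since $\sum_{j\ge1}2^{-n_j}\le16\cdot2^{-n_0}<1$, there is a prefix code for $M_t$ in which the word for $j\ge1$ has length $n_j$. We write $\zeta_t$ first, and then interleave the key bits with the codeword, padded by zeros.

Let $W_{j,t}$ list the first $n_j$ key bits at each of the times $t-D_j,\dots,t-1$. Let $A_{j,t}$ be the indicator that the marker equals $j$ at one of these times. Given tables $\phi_j$ with values $\pm1$, define
$$\Theta_t=\sum_{j=1}^{j^*}\Theta_{j,t},\qquad \Theta_{j,t}=\theta_jA_{j,t}\,\zeta_{t-D_j}\,\phi_j(W_{j,t}).$$
Lemma A.1 applies again.

Scale $j$ remains active for $D_j$ steps after each of its markers. We show that a gap of length $m_j$ already conceals it. The argument is a second moment version of the soft covering principle of Wyner (1975).

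**Lemma A.2.** *Let all table entries be independent fair signs. If $n_0$ is large enough in terms of $\lambda$, then with probability at least $\frac78$ the tables define a process with $\beta_m\le b_m$ for all $m$.*

**Proof:** Fix $g\ge1$, and take the past to be $X_{-\infty}^{-g}$ and the future to be $X_1^\infty$. They are independent if $g\ge D$, so assume $g<D$.

For $t\ge1$, call the term $\Theta_{i,t}$ *long* if $t-D_i\le-g$, and *short* if $t-D_i\ge1$. Some terms are neither. Let $P$ be the joint law of past and future, and let $Q$ be the law obtained by deleting the long terms. Under $Q$ past and future are independent, and the past has the same law as under $P$. Hence
$$\beta_{g+1}\le2\|P-Q\|_{TV}.$$

Let $j$ be the least index with $m_j\le g$. Let $B$ be the event that $A_{i,t}=1$ for some $i<j$ and some $1\le t\le D_i$. Then
$$\mathbb P(B)\le2\sum_{i<j}\pi_i\le b_{g+1}/4.$$

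Let $z$ list the first $n_j$ key bits at each of the times $1-g,\dots,0$, and condition on all inputs except $z$. The past responses are then independent of $z$ and of the future. Off $B$, every nonzero term that is not short has $i\ge j$ and $t\le D_j$. So only the law of $R_1^{D_j}$ can differ between $P$ and $Q$.

Denote the two laws of $R_1^{D_j}$ given $z$ by $P_z$ and $Q_z$. Let $\mu$ be the law obtained by keeping only the short terms, which does not depend on $z$. Writing $\rho=\|\mathbb E_z(P_z-Q_z)\|_{TV}$, we have
$$\beta_{g+1}\le\tfrac12b_{g+1}+2\tau_g,\qquad \tau_g=\mathbb E[\rho\,1_{B^c}\mid\text{tables}]. \tag{12}$$

Let $z'$ be an independent copy of $z$. The Cauchy–Schwarz inequality gives
$$4\rho^2\le\mathbb E_{z,z'}H(z,z'),\qquad H(z,z')=\sum_r\frac{(P_z(r)-Q_z(r))(P_{z'}(r)-Q_{z'}(r))}{\mu(r)}.$$
The laws $P_z$, $Q_z$ and $\mu$ are product laws. Off $B$, their coordinate means differ by at most $2\theta_j$, and those of $\mu$ are at most $\frac12$ in absolute value. Therefore $\sum_rP_z(r)^2/\mu(r)$ and $\sum_rQ_z(r)^2/\mu(r)$ are at most $\Gamma=\exp(6\theta_j^2D_j)$, and $|H|\le4\Gamma$. By (11) and the choice of $\kappa$,
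$$\Gamma\le\min(2^{gn_j/2},\,2^D).$$

Say that a *collision* occurs if $z=z'$, or if $W_{i,t}(z)$ equals $W_{i,t'}(z)$ or $W_{i,t'}(z')$ for some $i$ and some distinct $t,t'\in[1,D]$. Exposing the key bits in order of time shows that each equality of windows has probability $2^{-n_iD_i}$. By (11), a collision has probability at most
$$2^{-gn_j}+2D^32^{-n_0D}.$$

Suppose that neither $B$ nor a collision occurs. The window of a nonzero long term contains all of $z$, so it differs from the same window with $z'$ in place of $z$. Hence the table entries used by the long terms of $P_z$ are distinct, and none of them occurs anywhere else in $H(z,z')$. Averaging over these entries turns $P_z(r)=\prod_t(1+r_t\Theta_t)/2$ into $Q_z(r)$. Thus $H(z,z')$ has mean zero over the tables.

Only collisions contribute, and since $n_0\ge10$ and $g<D$,
$$(\mathbb E\tau_g)^2\le\Gamma\big(2^{-gn_j}+2D^32^{-n_0D}\big)\le2\cdot2^{-gn_0/2}.$$
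By Markov's inequality, the probability that $\tau_g>\lambda^g/4$ for some $g$ is at most
$$4\sqrt2\sum_{g\ge1}\big(2^{-n_0/4}/\lambda\big)^g,$$
which is below $\frac18$ for large $n_0$. Outside this event, (12) gives $\beta_{g+1}\le b_{g+1}$ for all $g\ge1$. The case $m=1$ is trivial, since $b_1=1$. □

**Proof of the lower bounds for $b_m\ge\lambda^{m-1}$:** Call the tables *admissible* if the conclusion of Lemma A.2 holds. Admissible tables define a process in $\mathcal P(\omega,b)$.

Let $E_j$ be the event that $A_{j,T+1}=1$ and $A_{i,T+1}=0$ for all $i\ne j$. These events are disjoint, and $|\Theta_{T+1}|=\theta_j$ on $E_j$. Summing over the $D_j$ possible positions of a single active marker gives
$$\mathbb P(E_j)\ge\pi_j\Big(1-\sum_i\pi_i\Big)=\tfrac78\pi_j.$$

For $k=1$, fix admissible tables. The bias $\Theta_{d+1}$ contains the factor $\zeta_0$, which has no influence on $X_1^d$. Given $E_j$, every guess is wrong with probability $\frac12$.

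For $k=2$, keep the tables random. Given $E_j$, the window $W_{j,N+1}$ differs from $W_{j,1},\dots,W_{j,N}$ with probability at least $1-N2^{-n_0D}\ge\frac78$. In that case $\phi_j(W_{j,N+1})$ is a fair sign, independent of the inputs and of $X_1^N$. The tables are independent of $E_j$. So, given $E_j$, the guess is wrong and the tables are admissible with probability at least $\frac7{16}-\frac18>\frac14$.

In both cases some process in $\mathcal P(\omega,b)$ has excess loss at least
$$c\sum_{j\le j^*}\theta_j^2\pi_j\ge c\kappa^2\sum_{j\le j^*}4^{-j}b_{m_j}\ge c\kappa^2\Phi_k(D),$$
where the first inequality follows by summation by parts. Since $\kappa$ depends only on $p$ and $\lambda$, the proof is complete. □
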